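# Spillovers or Blur? Program Evaluation When Images Mix Neighboring Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a village is treated and the satellite image of its neighbor changes, either the program spilled over or the image mixes the two villages. I ask whether these explanations can be separated in the framework of Rambachan, Singh and Viviano (2024), when the mixing is unknown and the labeled sample never records the outcomes of two villages in the same cluster. For discrete outcomes they can, under either of two conditions. If the mixing loses no information, it may be arbitrary and nonlinear. Direct and spillover effects are then identified through a convex program whose only input is the usual village-level predictions. If the mixing is linear and injective, the effects remain identified after adding independent noise with arbitrary spatial dependence. Neither result needs a model of within-cluster interference or of spatial dependence in outcomes. Both yield $\sqrt n$-consistent estimators. Counterexamples show that the second result fails for non-injective mixing and for Gaussian outcomes.

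## 1 Introduction

Experiments in development and environmental economics increasingly measure outcomes with remotely sensed variables (RSVs). Rambachan, Singh and Viviano (2024) show how to do so when the outcome causes the image. A labeled observational sample reveals how the image responds to the outcome, and this response is carried over to the experiment. In their model, the image of a unit responds to that unit's outcome alone.

Images do not respect village boundaries. Night lights bleed into adjacent pixels, and learned embeddings pool information across space. Programs also cross boundaries, as in the Smartcard experiment of Muralidharan, Niehaus and Sukhtankar (2023). An untreated village that looks brighter after its neighbor is treated may therefore be richer, or may only be lit from next door.

The labeled sample seems to share this ambiguity. The area beside a surveyed rich village may be bright because of blur, or because rich villages have rich neighbors. Surveying whole clusters would settle the matter, since the cluster could then be treated as one unit with a vector outcome. Many surveys instead visit scattered villages. The question of this paper is whether spillovers can be distinguished from unknown blur with *one label per cluster*.

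The main contribution is to show that they can, in two complementary models.

First, suppose the image is any transformation of the unblurred village scenes from which those scenes could in principle be recovered. Then the joint distribution of a cluster's outcomes is the unique minimizer of a convex function of village-level predictions, and all treatment effects follow (Theorem 3.1). The researcher never has to deblur an image. If the transformation loses a little information, the bias is at most proportional to the loss (Proposition 3.1).

Second, suppose the blur is linear and injective, but is followed by noise that may destroy much of the information. The effects are still identified (Theorem 3.2). The reason is a rigidity property. If two models fit the data, a certain discrepancy between their outcome distributions must stay constant as the clusters are reweighted. For discrete outcomes this forces the distributions to agree.

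Both theorems hold at every distribution satisfying their assumptions, with no genericity condition. Section 4 gives estimators. The analysis keeps the cluster size fixed and includes no empirical application.

**Related Work:** I build on the November 2024 version of Rambachan, Singh and Viviano, whose assumptions I impose on the unblurred scenes. Their June 2026 revision announces an extension to some spillovers among experimental units, in a section that I have not been able to consult. Sadeghpour and Hartman (2026) study modeled outcomes in design-based analyses of spatial effects. Abrahams, Oram and Lozano-Gracia (2018) deblur night lights using a physical model of the sensor, whereas the sensor here is unknown.

Observing the image with one outcome at a time is a data combination problem (Cross and Manski, 2002; Ridder and Moffitt, 2007). The closest data structure is that of Kitagawa and Sawada (2023), who bound a long regression using several short ones. The structure of the image gives point identification here. Nonlinear independent component analysis also allows unknown invertible mixing (Hyvärinen, Sasaki and Turner, 2019). It requires the sources to be independent given an observed variable, which in this setting would be the full outcome vector.

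The criterion in Theorem 3.1 is not mine. It is a form of the minimum information problem of Globerson and Tishby (2004) and Bertschinger et al. (2014), whose solutions are known to have additive log-likelihoods. What I add is that under lossless mixing its solution is unique and is the true distribution, so that it identifies causal effects. Theorem 3.2 is in the tradition of identification through non-normality (Reiersøl, 1950; Comon, 1994), but its sources are dependent and its noise is unrestricted across pixels. The invariant in its proof is a block version of the relative gain array of Bristol (1966). To my knowledge, neither identification result has appeared before.

## 2 Setup and Identifying Assumptions

The sampling unit is a cluster of $N\ge2$ villages. Clusters are drawn independently in an experimental sample ($S=e$) and an observational sample ($S=o$). Discrete covariates can be handled by conditioning and are omitted.

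Village $j$ has an outcome $Y_j\in\{0,\dots,L\}$. Let $Z_j\in\{0,1\}^L$ hold the indicators of the levels $1,\dots,L$, and stack these blocks as $Z=z(Y)\in\mathbb R^{NL}$. A cluster has a treatment vector $D\in\{0,1\}^N$ and one image $R$. In the observational sample, a surveyor visits a single village $V$.

| Sample | Treatment $D$ | Outcome $Y_V$ | Other outcomes | Image $R$ |
|---|---|---|---|---|
| Experimental | ✓ | × | × | ✓ |
| Observational | not needed | ✓ | × | ✓ |

*Table 1: What is observed for each cluster.*

Write $\mathbb E$ for expectation in the observational sample and $\mathbb E_d$ for expectation given $D=d,S=e$. Let $\pi$ be the distribution of $Y$ in the observational sample.

### 2.1 Causal Estimands

The potential outcome vector $Y(d)$ may depend on the whole assignment $d$ in any way, and $Y=Y(D)$. Let $p_d$ be the distribution of $Y(d)$ in the experiment. For assignments $d,d'$ of positive probability, the target is
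$$\theta(d,d')=\sum_y z(y)\{p_d(y)-p_{d'}(y)\}.$$
Its $j$th block is the effect on the outcome distribution of village $j$. Average direct, spillover and total effects are linear functions of these vectors.

### 2.2 Identifying Assumptions

**Assumption 1 (Design).** In the experiment, $D$ is independent of the potential outcomes. In the observational sample, $V$ is independent of $(Y,R)$, each $\alpha_j=\mathbb P(V=j)$ is positive, and $\pi(y)>0$ for all $y$.

Each village has an unobserved *tile* $T_j$, the scene that a sensor without blur would record.

**Assumption 2 (Stable tiles).** In both samples, the following hold.

1. Given $(Y,D)$, the tiles are independent and $T_j$ has a positive density $f_{j,Y_j}$ that does not depend on $(S,D)$.
2. For each $j$, the densities $f_{j,0},\dots,f_{j,L}$ are linearly independent.
3. A background variable $U$ is independent of $(Y,D,T)$, and its distribution does not depend on $S$.

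Parts 1 and 2 apply the stability, no-direct-effect and rank conditions of Rambachan, Singh and Viviano to each tile. Their analysis corresponds to observing the tiles directly. I replace this with the following.

**Assumption 3 (Mixing).** The researcher maintains *one* of two conditions, with the same unknown mixing in both samples.

1. *(Lossless mixing)* $R=g(T,U)$, and $T$ is a measurable function of $R$.
2. *(Linear blur with noise)* $R=\sum_jA_jT_j+U$, where the tiles and $U$ are integrable random vectors and $A=[A_1,\dots,A_N]$ has full column rank. For each $j$, the $L$ vectors $\mathbb E[T_j\mid Y_j=a]-\mathbb E[T_j\mid Y_j=0]$, $a=1,\dots,L$, are linearly independent.

Assumption 3.1 covers, for example, invertible blur followed by a strictly increasing detector response and an invertible embedding. Assumption 3.2 allows haze or detector noise of any magnitude and spatial dependence. Under either condition, the researcher need not know which part of the image belongs to which village.

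### 2.3 Village-by-Village Analysis Can Manufacture Spillovers

Take two villages with binary outcomes, equal variances and correlation $r$. Let $R_j$ be the brightness over village $j$, with
$$\mathbb E[R_1\mid Y]=Y_1+bY_2,\qquad \mathbb E[R_2\mid Y]=bY_1+Y_2,\qquad 0<b<1.$$
Suppose that treating village 1 raises its mean outcome by $\tau$ and leaves village 2 unchanged. The Wald ratio of Rambachan, Singh and Viviano divides the effect on $R_j$ by $\mathbb E[R_j\mid Y_j=1]-\mathbb E[R_j\mid Y_j=0]$. For the two villages it equals
$$\frac{\tau}{1+br}\qquad\text{and}\qquad\frac{b\tau}{1+br}.$$
It reports a spillover that does not exist, and it misstates the direct effect whenever $r\neq0$.

More generally, Assumption 3.2 gives $\mathbb E[R\mid Y]=\text{const}+BZ$ for a matrix $B$ of full column rank. Writing $\Sigma_\pi=\operatorname{Var}(Z)$,
$$\mathbb E_dR-\mathbb E_{d'}R=B\,\theta(d,d'),\qquad \operatorname{Cov}(R,Z)=B\Sigma_\pi. \tag{1}$$
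Both left-hand sides are observed. The labels, however, directly reveal only the diagonal blocks of $\Sigma_\pi$. Each guess about the other blocks gives a different division between blur and spillover.

## 3 Main Results

### 3.1 Special Case: Two Villages with Binary Outcomes

Let $N=2$ and $L=1$, and suppose the mixing is lossless.

**Step 1: What predictions leave open.** The distribution of $(Y_1,Y_2)$ given $R$ is a $2\times2$ table. Its margins $\eta_j(R)=\mathbb P(Y_j=1\mid R)$ can be learned from single labels. Only its odds ratio is missing.

**Step 2: One odds ratio serves every image.** Since $R$ determines the tiles, the table is proportional to $\pi(y)f_{1,y_1}(T_1)f_{2,y_2}(T_2)$. Rescaling rows and columns preserves an odds ratio. Every such table therefore has the odds ratio $\omega$ of $\pi$.

**Step 3: A self-consistency equation.** Let $c_\omega(m_1,m_2)$ be the $(1,1)$ entry of the table with margins $m_1,m_2$ and odds ratio $\omega$. The conditional tables average to $\pi$, so
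$$\mathbb E\big[c_\omega(\eta_1,\eta_2)\big]=c_\omega(\mathbb E\eta_1,\mathbb E\eta_2).$$
Everything here except $\omega$ is observed. Theorem 3.1 implies that the equation has exactly one solution in $(0,\infty)$.

**Step 4: Return to the experiment.** Once $\omega$ is known, so is the joint distribution of $(Y_1,Y_2,R)$. The researcher can proceed as if both villages had been surveyed.

### 3.2 Identification under Lossless Mixing

For a distribution $\rho$ of the outcome vector, define
$$K_\rho(u)=\log\sum_y\rho(y)e^{u^\top z(y)},\qquad I_\rho(m)=\sup_u\{u^\top m-K_\rho(u)\}.$$
Let $\mathcal O\subset\mathbb R^{NL}$ be the set of vectors whose entries are positive and whose blocks each sum to less than one.

For positive $\rho$, the gradient $\nabla K_\rho$ is a bijection from $\mathbb R^{NL}$ onto $\mathcal O$ with positive definite Jacobian (Brown, 1986, Theorem 3.6). Its inverse $u_\rho(m)$ is real-analytic in $(\rho,m)$ by the implicit function theorem. Let $w_\rho(m)$ be the probability vector with entries
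$$\rho(y)\exp\{u^\top z(y)-K_\rho(u)\},\qquad u=u_\rho(m).$$
In survey terms, $w_\rho(m)$ is $\rho$ raked to the margins $m$, and $I_\rho(m)=\mathrm{KL}(w_\rho(m)\,\|\,\rho)$ measures how much raking was needed.

The prediction $\eta(R)=\mathbb E[Z\mid R]$ is identified block by block. Define
$$\Phi(\rho)=\mathbb E\big[I_\rho(\eta(R))\big].$$
Let $F_y$ be the distribution of $R$ given $Y=y$, and let $F_\rho=\sum_y\rho(y)F_y$.

**Theorem 3.1.** *Suppose Assumptions 1, 2 and 3.1 hold. Then $\Phi$ is convex, and for every distribution $\rho$,*
$$\Phi(\rho)-\Phi(\pi)\ \ge\ \mathrm{KL}(F_\pi\,\|\,F_\rho). \tag{2}$$
*The true $\pi$ is the unique minimizer of $\Phi$ and the unique positive solution of $\mathbb E[w_\rho(\eta(R))]=\rho$. With $w=w_\pi(\eta(R))$,*
$$p_d=\operatorname{diag}(\pi)\,\mathbb E[ww^\top]^{-1}\,\mathbb E_d[w]. \tag{3}$$

*Proof.* See Appendix A.1. □

The right-hand side of (2) is the log-likelihood gap available to a researcher who knows the sensor. The criterion $\Phi$ separates $\pi$ from its rivals at least as well, without that knowledge.

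The conclusion degrades gradually when the mixing loses information. Let $\lambda=\mathrm{MI}(Y;T)-\mathrm{MI}(Y;R)$ be the loss of mutual information in the observational sample.

**Proposition 3.1.** *Suppose Assumptions 1 and 2 hold and each $\log(f_{j,a}/f_{j,0})$ is bounded. There are constants $c,\lambda_0>0$, depending only on $\pi$ and the tile densities, with the following property. For any image $R=g(T,U)$ with $\lambda\le\lambda_0$, formula (3) evaluated at any minimizer of $\Phi$ is within $c\lambda$ of $p_d$.*

*Proof.* See Appendix A.2. □

### 3.3 Identification under Linear Blur with Noise

Substantial noise can break Step 2, because a bright patch attributed to one village explains away the other. The product structure survives in the characteristic function. For $t$ near zero, define
$$\mu(t)=\frac{\mathbb E[Ze^{it^\top R}]}{\mathbb E[e^{it^\top R}]},\qquad C(t)=-i\Big(\frac{\partial\mu}{\partial t}\Big)^{\!\top}.$$
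Both are identified from single labels, and $C(0)=\operatorname{Cov}(R,Z)$. Throughout, $\top$ is the transpose without conjugation.

Let $H_\rho(m)=\partial u_\rho/\partial m$, which is the inverse covariance matrix of $Z$ under $w_\rho(m)$. Being analytic, it extends to complex $m$ near $\mathcal O$. Set
$$G^\rho(t)=C(t)H_\rho(\mu(t)),$$
and let $G_j^\rho(t)$ be its $j$th block of $L$ columns. This block is the footprint that village $j$ would have in the image if $\rho$ were true. Injective blur places the true footprints in linearly independent subspaces that do not move with $t$.

**Theorem 3.2.** *Suppose Assumptions 1, 2 and 3.2 hold. Then $\pi$ is the only positive distribution $\rho$ with $\sum_y\rho(y)z(y)=\mu(0)$ for which some constant real matrices $\Pi_1,\dots,\Pi_N$ satisfy*
$$\Pi_kG_j^\rho(t)=1\{j=k\}\,G_j^\rho(t)\qquad\text{for all }j,k\text{ and all }t\text{ near }0. \tag{4}$$
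*Consequently, with $C(0)^+$ the Moore–Penrose inverse,*
$$\theta(d,d')=\Sigma_\pi\,C(0)^+(\mathbb E_dR-\mathbb E_{d'}R). \tag{5}$$

*Proof.* See Appendix A.4. □

For intuition, return to two binary outcomes and suppose two distributions fit the data. Rake both to margins $m$, and call the resulting correlations $r(m)$ and $\tilde r(m)$. The proof shows that
$$-\frac{(r-\tilde r)^2}{(1-r^2)(1-\tilde r^2)}$$
is an eigenvalue of a fixed matrix, so it cannot vary with $m$. As both outcomes become rare, both correlations tend to zero. The constant is therefore zero, and $r=\tilde r$ everywhere.

### 3.4 Limits to Identification

**Proposition 3.2.** *Consider an experiment that treats at most one village per cluster. Suppose the conditions of Theorem 3.2 are relaxed by either (a) dropping full column rank of $A$, or (b) allowing Gaussian outcomes. Then there are two models with the same distribution of all observed data. One has spillovers and no blur, and the other has blur and no spillovers.*

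*Proof.* See Appendix A.5. □

In both examples the matrix $B$ in (1) is invertible. A stable and invertible mean response is therefore not enough for identification.

## 4 Estimation and Inference

Let the observational sample contain $n$ clusters and the experiment $n_e$ clusters, with $n_e/n$ converging to a positive constant. Write $\hat{\mathbb E}$ and $\hat{\mathbb E}_d$ for sample averages.

**Lossless mixing:** Train a predictor $\hat\eta$ on a separate sample with single labels, and take the $\alpha_j$ as known. Define
$$W(\rho)=w_\rho(\hat\eta(R))+\frac1{\alpha_V}\,\frac{\partial w_\rho}{\partial m_V}(\hat\eta(R))\,\{Z_V-\hat\eta_V(R)\}.$$
This is a pseudo-label for the outcome of the whole cluster. Its second term uses the one real label to remove first-order prediction error, as in Chernozhukov et al. (2018). The procedure has three steps.

1. Minimize the convex function $\hat{\mathbb E}[I_\rho(\hat\eta(R))]$ over $\rho$.
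2. Let $\hat\pi$ be the solution of $\hat{\mathbb E}[W(\rho)]=\rho$ nearest to that minimizer.
3. With $h=w_{\hat\pi}(\hat\eta(R))$, report $\hat p_d=\operatorname{diag}(\hat\pi)\,\hat{\mathbb E}[hW(\hat\pi)^\top]^{-1}\hat{\mathbb E}_d[h]$.

The last step is the moment estimator of Rambachan, Singh and Viviano, with pseudo-labels in place of labels.

**Theorem 4.1.** *Suppose Assumptions 1, 2 and 3.1 hold. Suppose $\eta$ and $\hat\eta$ take values in a fixed compact convex subset of $\mathcal O$, and $\|\hat\eta-\eta\|_{L^2(F_\pi)}=o_p(n^{-1/4})$. Then the vectors $\sqrt n(\hat p_d-p_d)$ are jointly asymptotically normal with mean zero. The limit is the same as if $\hat\eta=\eta$.*

*Proof.* See Appendix A.6. □

This result needs a consistent predictor, which the original estimator without blur does not.

**Linear blur with noise:** Here no predictor is needed. Estimate block $j$ of $\mu(t)$ by sample averages over clusters with $V=j$, and form $\hat C$ and $\hat G^\rho$ from $\hat\mu$. Let $(\hat\pi,\hat\Pi)$ minimize
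$$\hat Q(\rho,\Pi)=\Big|\sum_y\rho(y)z(y)-\hat\mu(0)\Big|^2+\sum_{j,k}\int_{|t|\le\delta}\big\|(\Pi_k-1\{j=k\}\mathrm{Id})\,\hat G^\rho_j(t)\big\|^2dt$$
subject to $\min_y\rho(y)\ge\varepsilon$ and $\max_k\|\Pi_k\|\le\kappa$. Let $\hat\theta$ be the sample analogue of (5).

**Theorem 4.2.** *Suppose Assumptions 1, 2 and 3.2 hold, $\min_y\pi(y)\ge\varepsilon$ and $\mathbb E|R|^2\le\kappa^2$. Take $\delta$ from Lemma A.1, and suppose the matrices in that lemma have norm at most $\kappa$. Then $\hat\theta-\theta=O_p(n^{-1/2})$.*

*Proof.* See Appendix A.7. □

Both estimators involve $(L+1)^N$ probabilities, so they are suited to small clusters. I make no claim about how their precision scales with $N$.

## References

Abrahams, A., C. Oram, and N. Lozano-Gracia. 2018. "Deblurring DMSP nighttime lights." *Remote Sensing of Environment*, 210.

Bertschinger, N., J. Rauh, E. Olbrich, J. Jost, and N. Ay. 2014. "Quantifying unique information." *Entropy*, 16(4).

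Bristol, E. 1966. "On a new measure of interaction for multivariable process control." *IEEE Transactions on Automatic Control*, 11(1).

Brown, L. D. 1986. *Fundamentals of Statistical Exponential Families*. Institute of Mathematical Statistics.

Chernozhukov, V., et al. 2018. "Double/debiased machine learning for treatment and structural parameters." *Econometrics Journal*, 21(1).

Comon, P. 1994. "Independent component analysis, a new concept?" *Signal Processing*, 36(3).

Cross, P. J., and C. F. Manski. 2002. "Regressions, short and long." *Econometrica*, 70(1).

Globerson, A., and N. Tishby. 2004. "The minimum information principle for discriminative learning." *Uncertainty in Artificial Intelligence*.

Hyvärinen, A., H. Sasaki, and R. Turner. 2019. "Nonlinear ICA using auxiliary variables and generalized contrastive learning." *AISTATS*.

Kitagawa, T., and M. Sawada. 2023. "Linear regressions, shorts to long." Working paper.

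Muralidharan, K., P. Niehaus, and S. Sukhtankar. 2023. "General equilibrium effects of (improving) public employment programs." *Econometrica*, 91(4).

Rambachan, A., R. Singh, and D. Viviano. 2024. "Program evaluation with remotely sensed outcomes." arXiv:2411.10959. Revised June 2026.

Reiersøl, O. 1950. "Identifiability of a linear relation between variables which are subject to error." *Econometrica*, 18(4).

Ridder, G., and R. Moffitt. 2007. "The econometrics of data combination." *Handbook of Econometrics*, 6B.

Sadeghpour, A., and E. Hartman. 2026. "Outcome modeling in design-based inference for spatial settings." arXiv:2608.15439.

van der Vaart, A. W. 1998. *Asymptotic Statistics*. Cambridge University Press.

## A Proofs of Main Results

### A.1 Proof of Theorem 3.1

For fixed $(u,m)$, the function $u^\top m-K_\rho(u)$ is convex in $\rho$. Hence so are $I_\rho(m)$ and $\Phi$.

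Let $\psi$ have entries $\log\{f_{j,a}(T_j)/f_{j,0}(T_j)\}$. The likelihood ratio of $(T,U)$ under $Y=y$ against $Y=0$ is $e^{\psi^\top z(y)}$. Since $\psi$ is a function of $R$, this is also $dF_y/dF_0$. Therefore $dF_\rho/dF_0=e^{K_\rho(\psi)}$, and Bayes' rule gives
$$\mathbb P(Y=y\mid R,S=o)=\pi(y)e^{\psi^\top z(y)-K_\pi(\psi)}.$$
Thus $\eta=\nabla K_\pi(\psi)$, this posterior equals $w$, and the supremum defining $I_\pi(\eta)$ is attained at $\psi$. Using $\psi$ as a candidate in the supremum defining $I_\rho(\eta)$,
$$I_\rho(\eta)-I_\pi(\eta)\ \ge\ K_\pi(\psi)-K_\rho(\psi)=\log\frac{dF_\pi}{dF_\rho}(R).$$
The function $I_\pi$ is bounded on $\mathcal O$, so taking expectations gives (2).

The products $\prod_jf_{j,y_j}$ are linearly independent, as tensor products of linearly independent families. Since $R$ determines $T$, the $F_y$ are linearly independent too. Pinsker's inequality and (2) then give, for some $c_0>0$,
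$$\Phi(\rho)-\Phi(\pi)\ge c_0|\rho-\pi|^2. \tag{6}$$

At positive $\rho$, the envelope theorem and dominated convergence give
$$\nabla\Phi(\rho)=-\operatorname{diag}(\rho)^{-1}\,\mathbb E[w_\rho(\eta)]. \tag{7}$$
At a positive fixed point this gradient has equal entries, so the point minimizes the convex function $\Phi$ on the simplex and equals $\pi$. Conversely, $\mathbb Ew=\pi$ by iterated expectations.

Finally, let $\beta_d=\operatorname{diag}(\pi)^{-1}p_d$. By randomization and stability, $R$ has distribution $F_{p_d}$ in arm $d$, and $dF_{p_d}/dF_\pi=w^\top\beta_d$. Hence, for every bounded $h$,
$$\mathbb E_d[h(R)]=\mathbb E[h(R)w^\top]\beta_d. \tag{8}$$
The entries $\pi(y)\,dF_y/dF_\pi$ of $w$ are linearly independent, so $\mathbb E[ww^\top]$ is invertible. Taking $h=w$ gives (3). □

### A.2 Proof of Proposition 3.1

Let $\eta^*,w^*,\Phi^*$ be the objects of Theorem 3.1 for the lossless image $(T,U)$. Then $\eta=\mathbb E[\eta^*\mid R]$, and both $\eta$ and $\eta^*$ lie in a fixed compact convex subset of $\mathcal O$. The loss $\lambda$ is the expected divergence of $w^*$ from the posterior given $R$. Since $|z(y)|^2\le N$, Pinsker's inequality gives
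$$\mathbb E|\eta^*-\eta|^2\le2N\lambda.$$

For $\rho$ in a small fixed ball around $\pi$, the Hessian of $I_\rho-I_\pi$ in $m$ is $O(|\rho-\pi|)$ on that compact set. Expand this function around $\eta$ and evaluate at $\eta^*$. The linear term has mean zero, so (6) applied to $\Phi^*$ gives
$$\Phi(\rho)-\Phi(\pi)\ge c_0|\rho-\pi|^2-c_1\lambda|\rho-\pi|.$$
For small $\lambda$ the right-hand side is positive on the boundary of the ball. By convexity every minimizer $\rho$ lies inside, and then $|\rho-\pi|\le c_1\lambda/c_0$.

Put $h=w_\rho(\eta)$. The same expansion applied to $w_\pi$ gives $\mathbb E\big|\mathbb E[w^*\mid R]-h\big|=O(\lambda)$. By (8) for the image $(T,U)$,
$$\mathbb E_d[h]=\mathbb E[hw^{*\top}]\beta_d=\mathbb E[hh^\top]\beta_d+O(\lambda).$$
Moreover $\mathbb E[hh^\top]=\mathbb E[w^*w^{*\top}]+O(\sqrt\lambda)$ has a bounded inverse for small $\lambda$. Formula (3) therefore returns $\operatorname{diag}(\rho)\{\beta_d+O(\lambda)\}=p_d+O(\lambda)$. □

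### A.3 Three Lemmas for Linear Blur

Assumptions 1, 2 and 3.2 are in force. Write $G=G^\pi$.

**Lemma A.1.** *Suppose $\min_y\pi(y)\ge\varepsilon$ and $\mathbb E|R|\le\kappa$. There is $\delta>0$, depending only on $(N,L,\varepsilon,\kappa)$, such that $G^\rho(t)$ is defined for $|t|\le\delta$ whenever $\min_y\rho(y)\ge\varepsilon$. On this ball, (4) holds with $\rho=\pi$ and $\Pi_k=A_k(A^+)_k$, where $(A^+)_k$ is the $k$th block of rows of $A^+$.*

*Proof.* The distributions with entries at least $\varepsilon$ form a compact convex set, and so do their mean vectors. The analytic map $(\rho,m)\mapsto u_\rho(m)$ extends holomorphically to a complex neighborhood of the product of these sets. Shrink the neighborhood so that $H_\rho$ is invertible on it.

Let $\varphi_y(t)=\mathbb E[e^{it^\top R}\mid Y=y]$. It is continuously differentiable, and $|\varphi_y(t)-1|\le|t|\kappa/\varepsilon$. By independence,
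$$\varphi_y(t)=\varphi_U(t)\prod_j\varphi_{j,y_j}(A_j^\top t),$$
where $\varphi_{j,a}$ is the characteristic function of $f_{j,a}$. Define
$$\psi_{j,a}(t)=\log\frac{\varphi_{j,a}(A_j^\top t)}{\varphi_{j,0}(A_j^\top t)}.$$
Each ratio is a ratio of two of the $\varphi_y$, so $\psi$ is uniformly small on $|t|\le\delta$ when $\delta$ is small.

We have $\varphi_y=\varphi_0e^{\psi^\top z(y)}$, and hence $\mu=\nabla K_\pi(\psi)$. For $\delta$ small enough, $\mu(t)$ stays in a compact subset of the domain above and $\psi=u_\pi(\mu)$. Differentiating gives $G=-i(\partial\psi/\partial t)^\top$.

The columns of $G_j$ therefore lie in the complex span of the columns of $A_j$. Since $\Pi_kA_j=1\{j=k\}A_j$, equation (4) follows. □

**Lemma A.2.** *Let $X(m)$ be an $L\times L$ matrix that is real-analytic on $\mathcal O$. Suppose that, for some $k$ and some constant matrix $\Gamma$,*
$$\Gamma G_k(t)=G_k(t)X(\mu(t))\qquad\text{for all }t\text{ near }0.$$
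*Then $\operatorname{tr}X$ is constant on $\mathcal O$.*

*Proof.* By (1), $C(0)=B\Sigma_\pi$ and $G(0)=B$. Hence $C(t)$ and $G_k(t)$ have full column rank over $\mathbb C$ on a small ball.

On that ball, $G_k(t)$ maps each eigenvector of $X(\mu(t))$ to an eigenvector of $\Gamma$ with the same eigenvalue. So $\operatorname{tr}X(\mu(t))$ takes finitely many values. Being continuous, it is constant.

Now let $f$ be holomorphic with $f(\mu(t))$ constant on the ball. The chain rule gives $C(t)\nabla f(\mu(t))=0$, so every first partial derivative of $f$ vanishes along $\mu(t)$. Applying the same argument to these derivatives repeatedly, all derivatives of $f$ vanish at $\mu(0)$.

Take $f=\operatorname{tr}X$. It is constant near $\mu(0)$, and hence on the connected set $\mathcal O$. □

For coordinates $a,b$ of $Z$ that belong to different villages, define the odds ratio
$$O^\rho_{ab}=\frac{\rho(Z=e_a+e_b)\,\rho(Z=0)}{\rho(Z=e_a)\,\rho(Z=e_b)}.$$
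Set $O^\rho_{ab}=0$ for coordinates in the same village. The matrix $O^\rho$ is symmetric. Let $\mathbf 1$ be the vector of ones.

**Lemma A.3.** *For positive $\rho$, the matrix $sH_\rho(s\mathbf 1)$ extends analytically in $(s,\rho)$ to $s=0$, and*
$$sH_\rho(s\mathbf 1)=\mathrm{Id}+s(\mathbf 1\mathbf 1^\top-O^\rho)+O(s^2).$$

*Proof.* Put $x_a=e^{u_a}\rho(Z=e_a)/\rho(Z=0)$. Then $e^{K_\rho(u)}/\rho(Z=0)$ is a polynomial
$$\Lambda(x)=1+\sum_ax_a+\sum_{a<b}O^\rho_{ab}x_ax_b+O(|x|^3).$$
The mean vector is
$$m_a=x_a\frac{\partial_a\Lambda}{\Lambda}=x_a\Big\{1+\sum_b(O^\rho_{ab}-1)x_b+O(|x|^2)\Big\}.$$
The map $x\mapsto m$ has identity Jacobian at zero. It therefore has an inverse that is analytic in $(m,\rho)$, and this inverse sends small positive $m$ to positive $x$. Taking logarithms,
$$u_\rho(m)_a=\log m_a+\text{const}+\sum_b(1-O^\rho_{ab})m_b+O(|m|^2),$$
with a remainder that is analytic at $m=0$. Differentiate in $m$ and set $m=s\mathbf 1$. □

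### A.4 Proof of Theorem 3.2

By Lemma A.1, $\pi$ satisfies (4) with matrices $\Pi_k$. Suppose a positive $\rho$ with the same mean satisfies (4) with matrices $\tilde\Pi_k$.

**1. An invariant.** Let $J(m)=H_\pi(m)^{-1}H_\rho(m)$, with $L\times L$ blocks $J_{kj}$. Evaluating $J$ at $\mu(t)$, we have $G^\rho=GJ$ and $G=G^\rho J^{-1}$. The two versions of (4) give
$$\tilde\Pi_jG_k=G^\rho_j\,(J^{-1})_{jk},\qquad \Pi_kG_j^\rho=G_kJ_{kj}.$$
Hence $\Pi_k\tilde\Pi_jG_k=G_kJ_{kj}(J^{-1})_{jk}$. By Lemma A.2,
$$\gamma_{jk}(m)=\operatorname{tr}\{J_{kj}(J^{-1})_{jk}\}$$
is constant on $\mathcal O$.

**2. Its value near a corner.** Let $E=O^\pi-O^\rho$. By Lemma A.3, $J(s\mathbf 1)=\mathrm{Id}+sE+O(s^2)$. Since $E$ is symmetric, for $j\ne k$,
$$\gamma_{jk}(s\mathbf 1)=-s^2\|E_{jk}\|_F^2+O(s^3).$$
The left-hand side is constant in $s$, so $E_{jk}=0$.

**3. The other corners.** Any outcome vector can be made the baseline by relabeling levels within villages. This changes $Z$ by an invertible block-diagonal affine map and changes $J$ by a block-diagonal similarity. The traces $\gamma_{jk}$ are unaffected, so Step 2 applies at every baseline.

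It follows that every second difference of $\log(\rho/\pi)$ across two distinct villages is zero. The effect on $\log(\rho/\pi)$ of changing $y_j$ therefore does not depend on the other outcomes. This means that $\rho(y)\propto\pi(y)e^{u^\top z(y)}$ for some $u$.

The two distributions have the same mean and $\nabla K_\pi$ is injective, so $u=0$ and $\rho=\pi$. Formula (5) now follows from (1). □

### A.5 Proof of Proposition 3.2

**(a)** Let $\pi$ be any positive distribution of correlated binary outcomes.

In the first model, $T_j$ is $Y_j$ plus standard normal noise and $A=\mathrm{Id}$. The background $U$ is the sum of $N-1$ independent copies of the observational tile vector $T$.

In the second model, the outcomes are independent with the same margins. Tile $j$ lies in $\mathbb R^N$, and given $Y_j$ it has the first model's distribution of $T$ given $Y_j$. Set $A_j=\mathrm{Id}$ for all $j$ and $U=0$.

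In both models, $(Y_j,R)$ is distributed as the first model's $(Y_j,T)$ with $N-1$ independent copies of $T$ added to the second entry. The observational data therefore agree.

Let untreated clusters follow the observational distribution. In each model, let treating village $j$ reweight the outcome distribution by $\ell_j(y_j)$, where $\ell_j$ is positive, nonconstant and has mean one. The distribution of $R$ in that arm is determined by the observational distribution of $(Y_j,R)$, so the experimental data also agree.

The effect on village $k\ne j$ is $\operatorname{Cov}(\ell_j(Y_j),Y_k)$. This is nonzero in the first model and zero in the second. The matrices $B$ are $\mathrm{Id}$ and $\Sigma_\pi\operatorname{diag}(\Sigma_\pi)^{-1}$.

**(b)** Let $\Sigma$ be a nonsingular, non-diagonal correlation matrix, and let $c$ be large. In both models, $T_j$ is $Y_j$ plus standard normal noise, and the observational sample has $d=0$. Take
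$$Y(d)\sim\mathcal N(\tau\Sigma d,\Sigma),\quad A=\mathrm{Id},\quad U\sim\mathcal N(0,(c-1)\mathrm{Id}-\Sigma)$$
in the first model, and
$$Y(d)\sim\mathcal N(\tau d,\mathrm{Id}),\quad A=\Sigma,\quad U\sim\mathcal N(0,c\,\mathrm{Id}-2\Sigma^2)$$
in the second, with $\tau\neq0$. In both, $R$ given $D=d$ is $\mathcal N(\tau\Sigma d,c\,\mathrm{Id})$. Both observational samples are centered Gaussian with $\operatorname{Var}(Y_j)=1$ and $\operatorname{Cov}(R,Y)=\Sigma$. All observed distributions therefore agree. □

### A.6 Proof of Theorem 4.1

Condition on the training sample and work on a small closed ball around $\pi$. There, all summands and their first two derivatives in $\rho$ are bounded. Pointwise laws of large numbers are therefore uniform, both for the averages and for their first derivatives. By (6) and convexity, the first-step minimizer is consistent.

Taylor's theorem gives
$$\mathbb E[W(\rho)\mid R]=w_\rho(\hat\eta)+\frac{\partial w_\rho}{\partial m}(\hat\eta)(\eta-\hat\eta)=w_\rho(\eta)+O(|\hat\eta-\eta|^2). \tag{9}$$
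Let $\hat\Psi(\rho)=\hat{\mathbb E}[W(\rho)]-\rho$. It converges uniformly in probability, with its derivative, to $\Psi(\rho)=\mathbb E[w_\rho(\eta)]-\rho$. Both take values in the space of vectors whose entries sum to zero.

By (7), the derivative of $\Psi$ at $\pi$ is $\dot\Psi=-\operatorname{diag}(\pi)\nabla^2\Phi(\pi)$. By (6), $v^\top\nabla^2\Phi(\pi)v\ge2c_0|v|^2$ on that space, so $\dot\Psi$ is invertible there.

Replacing $\hat\eta$ by $\eta$ in $\hat\Psi(\pi)$ changes its mean by $O(\|\hat\eta-\eta\|^2)$, by (9). The change has variance $O(\|\hat\eta-\eta\|^2/n)$. Thus $\hat\Psi(\pi)$ is a centered i.i.d. average plus $o_p(n^{-1/2})$.

By the inverse function theorem, with probability tending to one $\hat\Psi$ has a unique root in a fixed small ball around $\pi$. This root is $\hat\pi$, and
$$\hat\pi-\pi=-\dot\Psi^{-1}\hat\Psi(\pi)+o_p(n^{-1/2}).$$

Next, let $h_\rho=w_\rho(\hat\eta)$ and $\hat\beta_d=\operatorname{diag}(\hat\pi)^{-1}\hat p_d$, and define
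$$\hat M(\rho)=\hat{\mathbb E}_d[h_\rho]-\hat{\mathbb E}[h_\rho W(\rho)^\top]\beta_d.$$
Then $\hat\beta_d-\beta_d=\{\mathbb E[ww^\top]+o_p(1)\}^{-1}\hat M(\hat\pi)$.

By (8) and (9), $\hat M(\pi)$ has mean $O(\|\hat\eta-\eta\|^2)$. Since $dF_{p_d}/dF_\pi$ is bounded, the variance bound above holds in both samples. So $\hat M(\pi)$ equals its value at $\hat\eta=\eta$, a difference of centered averages, up to $o_p(n^{-1/2})$.

The derivative of $\hat M$ converges uniformly to the same limit as when $\hat\eta=\eta$. Expanding $\hat M(\hat\pi)$ around $\pi$ shows that $\hat\beta_d$, and hence $\hat p_d$, is asymptotically linear with bounded summands. The central limit theorem completes the proof. □

### A.7 Proof of Theorem 4.2

Let $Q$ be the population criterion, and let $\Pi_k$ be the matrices of Lemma A.1.

**1. The criterion grows linearly.** I claim that $Q(\rho,\tilde\Pi)^{1/2}\ge c|\rho-\pi|$ on the constraint set, for some $c>0$.

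Suppose not. Then there are $(\rho_\nu,\Pi^\nu)$ with $h_\nu=|\rho_\nu-\pi|>0$ and $Q(\rho_\nu,\Pi^\nu)^{1/2}=o(h_\nu)$. Compactness and Theorem 3.2 give $\rho_\nu\to\pi$. Pass to a subsequence along which $(\rho_\nu-\pi)/h_\nu\to v$. Then $|v|=1$ and $\sum_yv(y)=0$. The first term of $Q$ gives $\sum_yv(y)z(y)=0$.

Write $J^\nu=H_\pi^{-1}H_{\rho_\nu}=\mathrm{Id}+h_\nu\dot J+o(h_\nu)$, where $\dot J$ is the derivative in the direction $v$. The expansion is uniform over the values $\mu(t)$, $|t|\le\delta$. With $G^\nu=GJ^\nu$, the second term of $Q$ gives, in $L^2(dt)$,
$$(\Pi^\nu_k-\Pi_k)G^\nu_j=-(\Pi_k-1\{j=k\}\mathrm{Id})(G_j^\nu-G_j)+o(h_\nu). \tag{10}$$
The right-hand side is $O(h_\nu)$. Collecting the blocks and multiplying by $(J^\nu)^{-1}$ shows that $(\Pi_k^\nu-\Pi_k)G/h_\nu$ is bounded in $L^2$.

These functions lie in the finite-dimensional space of products $\Gamma G$ with $\Gamma$ constant. Along a further subsequence they therefore converge to $-\Gamma_kG$, for constant matrices $\Gamma_k$. Dividing (10) by $h_\nu$ gives, for $j\ne k$,
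$$\Gamma_kG_j=G_k\dot J_{kj},\qquad\text{and so}\qquad\Gamma_k\Gamma_jG_k=G_k\dot J_{kj}\dot J_{jk}.$$
By continuity these hold for every $t$ in the ball. By Lemma A.2, $\operatorname{tr}(\dot J_{kj}\dot J_{jk})$ is constant on $\mathcal O$.

Let $\dot O$ be the derivative of $O^\rho$ at $\pi$ in the direction $v$. Lemma A.3 gives $\dot J(s\mathbf 1)=-s\dot O+O(s^2)$. The trace at $s\mathbf 1$ is therefore $s^2\|\dot O_{jk}\|_F^2+O(s^3)$, which forces $\dot O=0$. As in Appendix A.4, this holds at every baseline.

The ratio $\dot O_{ab}/O^\pi_{ab}$ is a second difference of $v/\pi$. Hence $v/\pi$ is an affine function of $z$. Since $v$ is orthogonal to all such functions, $\sum_yv(y)^2/\pi(y)=0$. This contradicts $|v|=1$ and proves the claim.

**2. Sampling error.** The functions $e^{it^\top R}$ are Lipschitz in $t$ with the square-integrable constant $|R|$. Over a bounded set of $t$, such a class is Donsker (van der Vaart, 1998, Example 19.7). The same holds after multiplying by the label indicators. Hence $\sup_{|t|\le\delta}|\hat\mu-\mu|=O_p(n^{-1/2})$, and $\hat Q$ is defined with probability tending to one.

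The sample averages in $\hat C$ have variance $O(1/n)$ uniformly in $t$, so $\|\hat C-C\|_{L^2(dt)}=O_p(n^{-1/2})$. It follows that $|\hat Q^{1/2}-Q^{1/2}|=O_p(n^{-1/2})$ uniformly on the constraint set. Since $Q(\pi,\Pi)=0$,
$$c|\hat\pi-\pi|\le Q(\hat\pi,\hat\Pi)^{1/2}\le\hat Q(\pi,\Pi)^{1/2}+O_p(n^{-1/2})=O_p(n^{-1/2}).$$
Formula (5) is smooth in $\pi$, $C(0)$ and the experimental means, which completes the proof. □
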